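# Exact Asymptotics of the Age of Gossip on Generalized Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source and $n$ nodes on a ring, where every node pushes its latest version to the $f=f(n)$ closest nodes in each direction. All updates are Poisson, and the total rates of the source and of each node do not depend on $n$. The average version age in this network is known to be $O(\log f+\sqrt{n/f})$. We replace this bound by exact asymptotics as $n\to\infty$. For unit rates, if $1\ll f\ll n/\log^2 n$, the age is asymptotic to $0.931\ldots\sqrt{n/f}$. If $f\sim\kappa n/\log^2 n$, it is asymptotic to $\Phi(\kappa)\log n$ for an explicit function $\Phi>1$. For larger $f$ we also determine the excess over the fully-connected network. If $n/\log^2 n\ll f\ll n/\sqrt{\log n}$, the excess is asymptotic to $0.853\ldots(n/(f\sqrt{\log n}))^{2/3}$. If $f\sim\beta n/\sqrt{\log n}$, it converges to an explicit positive constant. It tends to zero if and only if $f\gg n/\sqrt{\log n}$.

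## I. Introduction

Vehicles, drones and sensors often learn the state of a changing process from nearby devices. Their decisions depend on how current this knowledge is, and every additional link has a cost. A designer therefore needs to know how much freshness a given communication range provides.

Freshness is commonly measured by the age of information [1], [2]. When the source changes at discrete instants, a natural alternative is the version age, which counts the source updates that a node has not yet seen [3].

For gossip networks, [3] derives a recursion for the average version age of a set of nodes, and obtains logarithmic age in the fully-connected network. [4] proves the $O(\sqrt n)$ scaling of the ordinary ring. [5] introduces the generalized ring, with $f$ neighbors on each side, and obtains
$$
v_1=O\Big(\log f+\sqrt{n/f}\Big) \tag{1}
$$
for the age of a single node. For unit rates, its bound has coefficients $2$ and $\sqrt\pi$ on the two terms. [6] presents (1) together with bounds for other topologies. [7] identifies the age with a first passage percolation time, and finds its order on graphs of bounded degree. [8] treats the ordinary ring with non-Poisson updates.

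Passage times on these graphs have been studied recently. [9] proves limit theorems for fixed $f$. [10] lets $f\to\infty$ and finds the propagation speed over distances much larger than $f\log f$, as well as the limit law when $f$ is proportional to $n$. Between these regimes it gives the order of the passage time and leaves the constant open.

In this work, we determine the asymptotics of $v_1$ from constant $f$ up to the fully-connected network. For $f=o(n/\log^2 n)$, the answer comes from combining the representation of [7] with a speed of the kind found in [9], [10]. Our main contribution concerns larger $f$. There the relevant distances are $O(f\log f)$, and a speed no longer describes the spread. We find the crossover function at $f\asymp n/\log^2 n$, a $2/3$-power law for the excess age above it, and a second transition at $f\asymp n/\sqrt{\log n}$.

## II. System Model

The nodes form the ring $\mathbb Z_n$, and $|x|$ is the distance from $x$ to $0$ along the ring. Let $f=f(n)$ be an integer with $1\le f\le (n-1)/2$. The neighbors of $x$ are $N(x)=\{y:1\le|y-x|\le f\}$.

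The source creates versions at rate $\lambda_e$, and sends its current version to each node at rate $\lambda/n$. Each node sends its version to each neighbor at rate $\lambda/(2f)$, and the receiver retains the newer version. These are independent Poisson processes, and $\lambda_e,\lambda>0$ are fixed.

Let $X_i(t)$ be the number of versions by which node $i$ trails the source. For a nonempty set $S$, let $v_S=\lim_{t\to\infty}\mathbb E\min_{i\in S}X_i(t)$, and let $v_1=v_{\{0\}}$. Write $\rho_S(y)=|S\cap N(y)|/(2f)$. By [3, Theorem 1], the limits exist and satisfy
$$
v_S=\frac{\lambda_e+\lambda\sum_{y\notin S}\rho_S(y)\,v_{S\cup\{y\}}}{\lambda|S|/n+\lambda\sum_{y\notin S}\rho_S(y)}. \tag{2}
$$
We work with the normalized ages
$$
a(S)=\frac{\lambda}{\lambda_e}v_S,\qquad a=\frac{\lambda}{\lambda_e}v_1 .
$$
Logarithms are natural, $\gamma$ is Euler's constant, and $s_\pm=\max(\pm s,0)$.

## III. Version Age of a Single Node

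We first express the age through a growing random set. We then estimate this set while it is sparse and while it fills up. Define
$$
M(\theta)=\frac{\sinh\theta}{\theta},\qquad c_*=\min_{\theta>0}\frac{M(\theta)}{\theta},\qquad \tau(\xi)=\max_{\theta\ge0}\frac{1+\theta\xi}{M(\theta)}, \tag{3}
$$
with $M(0)=1$. Since $M\ge1$, for $\xi\ge0$ we have
$$
\max(1,\xi/c_*)\le\tau(\xi)\le1+\xi/c_* . \tag{4}
$$
Let $h(\nu)=\min_{\theta\in\mathbb R}(M(\theta)-\theta\nu)$, the usual growth exponent of a branching random walk. It is even and concave, and $h(\nu)=1-(3/2+o(1))\nu^2$ as $\nu\to0$.

The discrete version of $M$ is $M_f(\theta)=f^{-1}\sum_{j=1}^f\cosh(\theta j/f)$. It satisfies $M_f(1)<2$, and $M_f=M+O(1/f)$ on compact subsets of $\mathbb C$. Finally, let $K(x,y)=\mathbf 1\{y\in N(x)\}/(2f)$ and $m_t=e^{tK}$. The matrix $m_t$ is symmetric, and its rows sum to $e^t$.

We use the graphical construction of [11]. For every ordered pair of neighbors, place arrows at the times of an independent Poisson process of rate $1/(2f)$. Let $S_t^U\supseteq U$ be the set of nodes reachable from $U$ by a chain of arrows with increasing times in $[0,t]$. This is a Markov chain that adds $y\notin S$ at rate $\rho_S(y)$, and $S_t^U=\bigcup_{x\in U}S_t^{\{x\}}$. The same definitions apply on the line $\mathbb Z$.

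Reversing time and all arrows gives
$$
\mathbb P(x\in S_t^U)=\mathbb P(S_t^{\{x\}}\cap U\ne\emptyset). \tag{5}
$$
The expected number of chains from $x$ to $y$ is $m_t(x,y)$. Also, $|S_t^U|$ is dominated by a rate one Yule process. Hence
$$
\mathbb P(y\in S_t^{\{x\}})\le m_t(x,y),\quad \mathbb E|S_t^U|\le|U|e^t,\quad \mathbb E|S_t^U|^2\le2|U|^2e^{2t}. \tag{6}
$$
On the line, $\sum_y m_t(0,y)e^{\theta y/f}=e^{tM_f(\theta)}$. Therefore, for $\theta\ge0$,
$$
\sum_{y:\,|y-x|\ge Rf}m_t(x,y)\le2e^{tM_f(\theta)-\theta R}. \tag{7}
$$
The ring kernel is the line kernel summed modulo $n$, so (7) also holds on the ring.

The first lemma is a form of the percolation representation of [7].

**Lemma 1.** *On the ring, let $A_U$ be the first tick of a clock that runs at rate $|S_t^U|/n$. Then $a(U)=\mathbb EA_U\le a\le n$, and*
$$
\mathbb P(A_U>t)=\mathbb E\exp\Big(-\frac1n\int_0^t|S_r^U|\,dr\Big). \tag{8}
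$$
*Let $T$ be $A_U$, or the hitting time by $S_t^U$ (on the ring or line) of a family closed under taking supersets. Then, for integers $j\ge1$,*
$$
\mathbb P(T>jt)\le\mathbb P(T>t)^j,\qquad \mathbb ET\le t/\mathbb P(T\le t). \tag{9}
$$

**Proof:** Conditioning on the first transition shows that $(\lambda_e/\lambda)\mathbb EA_U$ solves (2). The solution is unique by downward induction on $|U|$. Equation (8) is the definition of the clock. It gives $a(U)\le a\le n$ by monotonicity and symmetry.

At each of the times $t,2t,\ldots$, the current set contains $U$. The Markov property and monotonicity give the first bound in (9), and summing over $j$ gives the second. ∎

**Lemma 2.** *On the ring or line, if $|U|=k$, then for every node $z$,*
$$
\mathbb E\Big|\rho_{S_t^U}(z)-\sum_{x\in U}(m_tK)(x,z)\Big|\le\frac{ke^t}{2f}\Big(\frac1{\sqrt k}+\frac{ke^t}{f}\Big). \tag{10}
$$

**Proof:** Let $\phi_r(y)=(m_{t-r}K)(y,z)$. Then $0\le\phi_r\le e^{t-r}/(2f)$ and $\partial_r\phi_r=-K\phi_r$. The left side of (10) is the mean absolute increment of $\sum_{y\in S_r^U}\phi_r(y)$ over $[0,t]$. By symmetry of $K$, the drift of this process in state $S$ is
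$$
\sum_{y\notin S}\rho_S(y)\phi_r(y)-\sum_{y\in S}K\phi_r(y)=-\sum_{y\in S}\rho_S(y)\phi_r(y).
$$
Its absolute value is at most $|S|^2e^{t-r}/(2f)^2$. By (6), the drift contributes at most $2k^2e^{2t}/(2f)^2$.

The martingale part accumulates variance at rate
$$
\sum_{y\notin S}\rho_S(y)\phi_r(y)^2\le|S|e^{2(t-r)}/(2f)^2 .
$$
Its variance at time $t$ is thus at most $ke^{2t}/(2f)^2$. Adding its standard deviation to the drift bound gives (10). ∎

Lemma 2 is useful only while the set is sparse. After that, we explore backward from the target node, as is done for other gossip processes in [12]. For a function $\phi$, write $m_r[\phi](x)=\sum_z m_r(x,z)\phi(z)$.

**Lemma 3.** *On the ring, let $B$ be a set of nodes, $\mu\in[0,1]$, and $Q(u)=1/(1+\mu(e^u-1))$. For every node $x$ and $u\ge0$,*
$$
\begin{aligned}
\mathbb P(x\notin S_u^B)-Q(u)&\le\int_0^um_r[(\mu-\rho_B)_+](x)\,dr+\frac{e^{2u}}{2f},\\
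\mathbb P(x\notin S_u^B)-Q(u)&\ge-\int_0^um_r[(\mu-\rho_B)_-](x)\,dr-\mathbf 1\{x\in B\}.
\end{aligned} \tag{11}
$$
*Moreover, $\operatorname{Var}|S_u^B|\le ne^{2u}$.*

**Proof:** Put $D_r=S_r^{\{x\}}$, and consider
$$
F_r=\mathbf 1\{D_r\cap B=\emptyset\}\,Q(u-r)^{|D_r|}.
$$
Then $F_0=\mathbf 1\{x\notin B\}Q(u)$, and $\mathbb EF_u=\mathbb P(x\notin S_u^B)$ by (5).

Suppose that $D_r$ has size $j$ and is disjoint from $B$. Its nodes send arrows at total rate $j$. These land in $B$ at rate $\Lambda=\sum_{z\in D_r}\rho_B(z)$, and in $D_r$ at some rate $W\le j^2/(2f)$. Write $Q=Q(u-r)$ and use $Q'=(1-\mu)Q^2-Q$. The drift of $F_r$ is
$$
\begin{aligned}
&(j-\Lambda-W)(Q^{j+1}-Q^j)-\Lambda Q^j-jQ^{j-1}Q'\\
&\qquad=Q^{j+1}\sum_{z\in D_r}(\mu-\rho_B(z))+W(Q^j-Q^{j+1}).
\end{aligned}
$$
Once $D_r$ meets $B$, the drift is zero. Since $0\le Q\le1$, integrating and applying (6) gives (11).

For the variance, consider the martingale $\mathbb E[\,|S_u^B|\mid S_r^B]$, $0\le r\le u$. Adding a node $y$ at time $r$ changes it by at most $\mathbb E|S_{u-r}^{\{y\}}|\le e^u$. It has at most $n$ jumps and is smooth between them, so its quadratic variation is at most $ne^{2u}$. ∎

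Next, we need a local limit theorem that is uniform in the range $f$.

**Lemma 4.** *On the line, fix $C_0>1$, let $f\to\infty$, and let $C_0^{-1}\log f\le t\le C_0\log f$. There is $c=c(C_0)>0$ such that, for large $f$,*
$$
(m_tK)(0,x)\ge\frac{c}{f\sqrt t}\,e^{t\,h(x/(ft))}\qquad\text{for all }|x|\le C_0ft. \tag{12}
$$
*If $x_0=o(f\sqrt t)$ and $\varphi$ is a centered Gaussian density of variance $(1+o(1))f^2t/3$, then*
$$
\sum_{x\in\mathbb Z}\big|e^{-t}(m_tK)(x_0,x)-\varphi(x)\big|\to0. \tag{13}
$$

**Proof:** For $\theta$ in a fixed compact interval, define the probability mass function
$$
p_\theta(x)=\frac{(m_tK)(0,x)\,e^{\theta x/f}}{M_f(\theta)\,e^{tM_f(\theta)}} .
$$
Fourier inversion gives
$$
fp_\theta(x)=\frac1{2\pi}\int_{-\pi f}^{\pi f}\frac{M_f(\theta+i\omega)}{M_f(\theta)}\,e^{t(M_f(\theta+i\omega)-M_f(\theta))-i\omega x/f}\,d\omega .
$$
On the interval of integration, for an absolute constant $c'>0$,
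$$
M_f(\theta)-\operatorname{Re}M_f(\theta+i\omega)\ge1-M_f(i\omega)\ge c'\min(\omega^2,1).
$$
The first inequality uses $\cosh\ge1$. For $|\omega|\le\pi$, the second follows from $1-\cos s\ge2s^2/\pi^2$. For $|\omega|\ge\pi$, it follows from the Dirichlet kernel bound $M_f(i\omega)\le\pi/(2|\omega|)$.

Summing two geometric series also gives $|M_f(\theta+i\omega)|=O(1/|\omega|)$. Hence the region $|\omega|\ge1$ contributes $O(e^{-c't}\log f)=o(t^{-1/2})$.

On $|\omega|\le1$, substitute $\omega=s/\sqrt t$. The integrand is bounded by $e^{-c's^2}$. Since $t/f\to0$, we may replace $M_f$ by $M$ and expand to second order. Uniformly in $x$ and $\theta$, we obtain
$$
f\sqrt t\,p_\theta(x)=\frac1{\sqrt{2\pi M''(\theta)}}\exp\Big(-\frac{(x/f-tM'(\theta))^2}{2tM''(\theta)}\Big)+o(1). \tag{14}
$$
The function $M'$ is an increasing bijection of $\mathbb R$. Choosing $M'(\theta)=x/(ft)$ gives (12). Choosing $\theta=0$, where $M''(0)=1/3$, and applying Scheffé's lemma on the scale $f\sqrt t$ gives (13). ∎

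On the line, let $T_x$ be the time at which $x$ joins $S_t^{\{0\}}$. Part (b) below is essentially known [9], [10]. We include its short derivation from part (a).

**Lemma 5.**

*(a) If $f\to\infty$ and $x/(f\log f)\to\xi\in(0,\infty)$, then $T_x/\log f\to\tau(\xi)$ in $L^1$.*

*(b) For fixed $f$, there is $c_f\in(0,2)$ such that $fT_x/x\to1/c_f$ in $L^1$ as $x\to\infty$. We have $c_1=1/2$ and $\lim_{f\to\infty}c_f=c_*$. If $f\to\infty$ and $x/(f\log f)\to\infty$, then $fT_x/x\to1/c_*$ in $L^1$.*

**Proof:** We use the following elementary criterion. For nonnegative variables $Y_n$ and a constant $y$,
$$
\limsup\mathbb EY_n\le y\ \text{ and }\ \mathbb P(Y_n<y-\varepsilon)\to0\ \ \forall\varepsilon>0\quad\Longrightarrow\quad Y_n\to y\text{ in }L^1. \tag{15}
$$

(a) Let $t=s\log f$ with $0<s<\tau(\xi)$, and choose $\theta\ge0$ with $sM(\theta)<1+\theta\xi$. By (6) and (7),
$$
\mathbb P(T_x\le t)\le m_t(0,x)=\int_0^t(m_rK)(0,x)\,dr\le\frac tf\,e^{tM_f(\theta)-\theta(x/f-1)}\to0 .
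$$

For the upper bound, fix $s>\tau(\xi)$, so that $s\,h(\xi/s)>1$. Fix an integer $J$ with $\delta=s/J<1/6$, and put
$$
z_j=\lfloor jx/J\rfloor,\qquad k_j=\big\lceil f^{3\delta+(1-6\delta)j/J}\big\rceil,\qquad 0\le j\le J.
$$
We wait successively for $k_j$ reached nodes in $N(z_j)$. After each stage we keep only these nodes, which can only delay the process.

*Initial stage.* Any $f+1$ consecutive nodes form a clique. Using only arrows inside it, the number of reached nodes increases from $i$ at rate $i(f+1-i)/(2f)$. Thus $k_0$ nodes of $N(0)$ are reached in mean time at most $4(1+\log k_0)=12\delta\log f+O(1)$.

*Middle stages.* Start from any $U\subseteq N(z_j)$ with $|U|=k_j$, and run for time $t=\delta\log f$. Since $\delta h(\xi/s)>1/J$, (12) gives
$$
2f\sum_{y\in U}(m_tK)(y,z_{j+1})\ge k_jf^{\delta h(\xi/s)-o(1)}\ge2k_{j+1}.
$$
By Lemma 2, the mean absolute difference between $|S_t^U\cap N(z_{j+1})|$ and the left side is at most
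$$
k_j\big(f^\delta k_j^{-1/2}+k_jf^{2\delta-1}\big)=O(k_jf^{-\delta/2}).
$$
The stage therefore ends by time $t$ with probability $1-o(1)$, uniformly in $U$. By (9), its mean duration is at most $(\delta+o(1))\log f$.

*Final stage.* One of the cliques $[x-f,x]$ and $[x,x+f]$ now contains $i_0=\lceil k_J/2\rceil$ reached nodes other than $x$. Start from these and use only arrows in that clique. The remaining nodes join in uniformly random order, so the mean time until $x$ joins is
$$
\sum_{i=i_0}^f\frac{f+1-i}{f+1-i_0}\cdot\frac{2f}{i(f+1-i)}\le4\Big(1+\log\frac f{i_0}\Big)\le12\delta\log f+O(1).
$$

In total, $\limsup\mathbb ET_x/\log f\le s+24\delta$. Let $J\to\infty$ and $s\downarrow\tau(\xi)$, and apply (15).

(b) By memorylessness, $T_x$ is distributed as a passage time with independent exponential edge weights of mean $2f$. These passage times are stationary, ergodic, integrable and subadditive. Kingman's theorem [13] gives $T_x/x\to\inf_{y\ge1}\mathbb ET_y/y$ in $L^1$. Write this limit as $1/(fc_f)$. For $f=1$, each end of the set advances at rate $1/2$, so $c_1=1/2$.

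By (7), $\mathbb P(T_x\le t)\le2e^{tM_f(\theta)-\theta x/f}$. Hence $c_f\le M_f(\theta)/\theta$ for every $\theta>0$, which gives $c_f<2$ and $\limsup c_f\le c_*$. Conversely, part (a) gives $\limsup1/c_f\le\tau(\xi)/\xi$. By (4), this bound tends to $1/c_*$ as $\xi\to\infty$.

Finally, suppose $f\to\infty$ and $x/(f\log f)\to\infty$. Cut $[0,x]$ into pieces of length $(\xi+o(1))f\log f$. Subadditivity and part (a), followed by $\xi\to\infty$, give $\limsup f\,\mathbb ET_x/x\le1/c_*$. The tail bound above, at the minimizer defining $c_*$, supplies the other hypothesis of (15). ∎

Two functions describe the transitions. For $\kappa>0$, let
$$
\Phi(\kappa)=\int_0^\infty\exp\Big(-2\kappa\int_0^\infty(y-\tau(\xi))_+\,d\xi\Big)dy .
$$
For $0<\beta<\infty$, let $g_\beta$ be the wrapped Gaussian density
$$
g_\beta(z)=\sqrt{\frac3{2\pi\beta^2}}\sum_{j\in\mathbb Z}e^{-3(z+j)^2/(2\beta^2)} .
$$
Let $g_\infty\equiv1$, which is its uniform limit as $\beta\to\infty$. For $0<\beta\le\infty$, let
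$$
\Psi(\beta)=\int_{-\infty}^\infty\Big[\exp\Big(-\int_0^1\log\big(1+e^yg_\beta(z)\big)dz\Big)-\frac1{1+e^y}\Big]dy .
$$
By (4), $1<\Phi(\kappa)<\infty$. The integral $\Psi(\beta)$ converges because $g_\beta$ is bounded above and away from zero. We have $\Psi(\infty)=0$, and strict concavity of the logarithm gives $\Psi(\beta)>0$ for $\beta<\infty$.

**Theorem 1.** *Let $n\to\infty$ with $1\le f\le(n-1)/2$. The version age of a single node in the generalized ring satisfies the following.*

*1) If $f\log^2n/n\to0$, then, with $c_f$ as in Lemma 5,*
$$
v_1=(1+o(1))\frac{\lambda_e}{\lambda}\sqrt{\frac{\pi n}{4c_ff}} . \tag{16}
$$
*If also $f\to\infty$, then $c_f$ may be replaced by $c_*$.*

*2) If $f\log^2n/n\to\kappa\in(0,\infty)$, then*
$$
v_1=\frac{\lambda_e}{\lambda}\big(\Phi(\kappa)+o(1)\big)\log n . \tag{17}
$$

*3) Suppose $f\log^2n/n\to\infty$ and $f\sqrt{\log n}/n\to\beta\in[0,\infty]$. If $\beta=0$, then, with $C_*=\Gamma(5/3)(27/32)^{1/3}$,*
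$$
v_1=\frac{\lambda_e}{\lambda}\Big[\log n+(C_*+o(1))\Big(\frac n{f\sqrt{\log n}}\Big)^{2/3}\Big]. \tag{18}
$$
*If $0<\beta\le\infty$, then*
$$
v_1=\frac{\lambda_e}{\lambda}\big[\log n+\gamma+\Psi(\beta)+o(1)\big]. \tag{19}
$$

**Proof:** The first two ranges share one calculation. Suppose that $q\to\infty$ and $fq^2/n\to\kappa_0\in(0,\infty)$. Suppose also that $T_{\lfloor\xi fq\rfloor}/q\to\bar\tau(\xi)$ in probability for every $\xi>0$, where $\xi/2\le\bar\tau(\xi)<\infty$.

Fix $y>0$. By (7) with $\theta=1$, the line process stays within distance $(2y+1)fq$ of the origin until time $yq$, with probability at least $1-2e^{-q}$. This distance is $o(n)$, so we can couple the ring and line processes to agree on this event. On it,
$$
\frac1n\int_0^{yq}|S_r^{\{0\}}|\,dr=\frac{fq^2}n\cdot\frac1{fq}\sum_{|x|\le(2y+1)fq}\big(y-T_x/q\big)_+ .
$$
By symmetry and bounded convergence, the right side converges in $L^1$ to $2\kappa_0\int_0^\infty(y-\bar\tau(\xi))_+d\xi$. Now (8) gives the limit of $\mathbb P(A_{\{0\}}>yq)$. This limit is below $1/2$ for large $y$, so (9) makes $A_{\{0\}}/q$ uniformly integrable. Therefore
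$$
\frac aq\to\int_0^\infty\exp\Big(-2\kappa_0\int_0^\infty(y-\bar\tau(\xi))_+\,d\xi\Big)dy . \tag{20}
$$

### A. Range 1

Take $q=\sqrt{n/f}$, so that $\kappa_0=1$ and $q/\log n\to\infty$. By passing to subsequences, we may assume that $f$ is constant or tends to infinity. Lemma 5(b) gives $\bar\tau(\xi)=\xi/c$, with $c=c_f$ or $c=c_*$, respectively. The right side of (20) is
$$
\int_0^\infty e^{-cy^2}dy=\sqrt{\pi/(4c)} .
$$
Since $c_f\to c_*$, this proves (16).

### B. Range 2

Take $q=\log n$. Then $q\sim\log f$ and $\kappa_0=\kappa$. Lemma 5(a) gives $\bar\tau=\tau$, and (20) becomes (17).

### C. Range 3

Write $L=\log n$ and $\beta_n=f\sqrt L/n$. Put $b=\beta_n^{-2/3}$ if $\beta=0$, and $b=1$ otherwise. For large $n$ we have $n/f\le L^2$ and $1\le b=o(L)$. We can therefore choose an integer $k$ such that $w=\log k$ satisfies
$$
b+\log L=o(w),\qquad w=o(\sqrt{Lb}). \tag{21}
$$
In particular, $k=n^{o(1)}$. The quantities $L$, $b$, $n/f$ and $e^{yb}$, for fixed $y$, are all $e^{o(w)}$. Call $U$ a *seed* if it consists of $k$ nodes within distance $9wf$ of $0$.

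*Step 1: Reaching a seed.* Let $\sigma$ be the time at which $S_t=S_t^{\{0\}}$ reaches size $k$. At size $j<k$, the growth rate lies between $j(1-j/(2f))\ge j/2$ and $j$. Hence
$$
\mathbb E\sigma=w+\gamma+o(1),\qquad \mathbb Ee^{\sigma/4}\le\prod_{j<k}\Big(1-\frac1{2j}\Big)^{-1}\le2\sqrt k .
$$
Thus $\mathbb P(\sigma>4w)\le2e^{-w/2}$. Together with (7) at $t=4w$, $\theta=1$ and $R=9w$, this shows that $S_\sigma$ is a seed with probability $1-O(e^{-w/2})$.

The clock of Lemma 1 ticks before $\sigma$ with probability at most $2k/n$. In that case, the remaining time until $\sigma$ has conditional mean at most $2(1+w)$. The strong Markov property and $a(U)\le a$ give
$$
a=w+\gamma+\mathbb E\big[a(S_\sigma);\,S_\sigma\text{ is a seed}\big]+O(e^{-w/2}a)+o(1). \tag{22}
$$

Now fix an arbitrary sequence of seeds $U$. Since the sequence is arbitrary, the limits below are uniform over seeds. Put $t_*=L-w$, so that $ke^{t_*}=n$, and define
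$$
Y_n(y)=\frac bn\big|S_{t_*+yb}^U\big|,\qquad
\psi(y)=\begin{cases}2\sqrt{2y_+/3},&\beta=0,\\[4pt] \displaystyle\int_0^1\frac{e^yg_\beta(z)}{1+e^yg_\beta(z)}\,dz,&\beta>0.\end{cases}
$$
Steps 2–4 show that, for every fixed $y\ne0$ and $\varepsilon>0$,
$$
Y_n(y)\to\psi(y)\text{ in probability},\qquad \mathbb P\big(Y_n(y)<\psi(y)-\varepsilon\big)=o(1/L). \tag{23}
$$

*Step 2: Controlling the random errors.* Split the time $t_*+yb$ into $t_1=L-2w$ and $u=w+yb$. For large $n$, $0<u\le2w$. Let $B=S_{t_1}^U$ and
$$
G(z)=\frac nk\sum_{x\in U}e^{-t_1}(m_{t_1}K)(x,z).
$$
Since $ke^{t_1}=ne^{-w}$, Lemma 2 gives, uniformly in $z$,
$$
\mathbb E|\rho_B(z)-e^{-w}G(z)|\le e^{-3w/2+o(w)}.
$$

Let $\pi_x=\mathbb P(x\notin S_{t_1+u}^U\mid B)$. For a deterministic number $\bar G(x)\in[0,e^w]$, to be chosen, apply Lemma 3 with $\mu=e^{-w}\bar G(x)$. This gives
$$
-\mathcal E_x-\Delta_x^-\le\pi_x-\frac1{1+(e^{yb}-e^{-w})\bar G(x)}\le\mathcal E_x+\Delta_x^+, \tag{24}
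$$
where
$$
\begin{aligned}
\Delta_x^\pm&=e^{-w}\int_0^u\sum_zm_r(x,z)\big(\bar G(x)-G(z)\big)_\pm\,dr,\\
\mathcal E_x&=\mathbf 1\{x\in B\}+\frac{e^{2u}}{2f}+\int_0^um_r\big[\,|\rho_B-e^{-w}G|\,\big](x)\,dr .
\end{aligned}
$$
The terms $\Delta_x^\pm$ are deterministic. The random terms satisfy
$$
\frac1n\sum_x\mathbb E\,\mathcal E_x\le e^{-w}+\frac{e^{4w}}{2f}+e^{u-3w/2+o(w)}\le e^{-w/2+o(w)} .
$$
Apply Markov's inequality to this sum. Conditionally on $B$, apply Chebyshev's inequality with the variance bound of Lemma 3. With probability at least $1-e^{-w/4+o(w)}=1-o(1/L)$, we get
$$
\sum_x\mathcal E_x+\Big|\,|S_{t_1+u}^U|-\sum_x(1-\pi_x)\Big|\le2ne^{-w/4}=o(n/b). \tag{25}
$$

*Step 3: The case $\beta>0$.* Take $\bar G(x)=g_\beta(x/n)$. By (21), the seed lies within distance $o(f\sqrt L)$ of $0$. Apply (13) with variance $f^2L/3$, and sum modulo $n$, which does not increase the $\ell^1$ distance. The Gaussian becomes $g_{\beta_n}(z/n)/n$, and $g_{\beta_n}\to g_\beta$ uniformly. Hence $n^{-1}\sum_z|G(z)-\bar G(z)|\to0$.

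By the triangle inequality, $n^{-1}\sum_x(\Delta_x^++\Delta_x^-)$ is at most
$$
e^y\Big(\frac1n\sum_z|G(z)-\bar G(z)|+\sup_{x,\ r\le u}\sum_ze^{-r}m_r(x,z)|\bar G(x)-\bar G(z)|\Big).
$$
The supremum is zero if $\beta=\infty$. If $\beta<\infty$, the probability kernel $e^{-r}m_r$ has mean square displacement at most $2wf^2=o(n^2)$. The supremum then tends to zero by uniform continuity of $g_\beta$.

Summing (24) over $x$ now gives $Y_n(y)=\psi(y)+o(1)$ on the event (25). This proves (23) for $\beta>0$.

*Step 4: The case $\beta=0$.* Here $b\to\infty$. For $y<0$, (6) gives $\mathbb EY_n(y)\le be^{yb}\to0$, which suffices. For $y>0$, put $R=\sqrt{2yLb/3}$. Then
$$
w=o(R),\qquad R=o(L),\qquad \frac{3R^2}{2L}=yb,\qquad 2Rf=\psi(y)\frac nb=o(n).
$$

Fix $\eta\in(0,1)$, and take $\bar G\equiv e^{-(1-\eta)yb}$. Suppose $|x|\le(1-\eta)Rf$ and $|z-x|\le5wf$. Every node of $U$ is then within distance $(1-\eta+o(1))Rf$ of $z$. The ring kernel dominates the line kernel, so (12) and the expansion of $h$ give, for large $n$,
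$$
G(z)\ge\frac c{\beta_n}\exp\big(-((1-\eta)^2+o(1))\,yb\big)\ge\bar G(x).
$$
Only nodes with $|z-x|>5wf$ can therefore contribute to $\Delta_x^+$. By (7), $\Delta_x^+\le e^{2u-5w}\le e^{-w}$. Also, $(e^{yb}-e^{-w})\bar G(x)\to\infty$.

Thus (24) gives $\pi_x\le\mathcal E_x+o(1)$, uniformly over $|x|\le(1-\eta)Rf$. On the event (25),
$$
Y_n(y)\ge(1-\eta)\psi(y)-o(1).
$$
Since $\eta$ is arbitrary, this proves the second assertion of (23).

For the other direction, put $t=t_*+yb$ and $\theta=3(1+\eta)R/L$. By (6) and (7),
$$
\mathbb E|S_t^U|\le2\big((1+\eta)R+9w\big)f+1+2k\,e^{tM_f(\theta)-\theta(1+\eta)R}.
$$
Since $\theta\to0$ and $f\to\infty$, we have $M_f(\theta)=1+(1+o(1))\theta^2/6$. The last term therefore equals
$$
2n\exp\big(yb-((1+\eta)^2+o(1))yb\big)=o(n/b).
$$
Hence $\limsup\mathbb EY_n(y)\le\psi(y)$, and (15) completes the proof of (23).

*Step 5: The mean age.* For fixed $y_0>0$, (6) gives
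$$
\mathbb E\,\frac1n\int_0^{t_*-y_0b}|S_r^U|\,dr\le e^{-y_0b}\le e^{-y_0}. \tag{26}
$$
The function $Y_n$ is nondecreasing and $\psi$ is continuous. By (23) and upper and lower Riemann sums, $\int_{-y_0}^yY_n\to\int_{-y_0}^y\psi$ in probability. Letting $y_0\to\infty$ and using (8), we find that $Z_n=(A_U-t_*)/b$ converges in distribution to a variable $Z$ with
$$
\mathbb P(Z>y)=\exp\Big(-\int_{-\infty}^y\psi(s)\,ds\Big). \tag{27}
$$

It remains to show that the means converge. The calculation in (26) gives $\mathbb P(Z_n\le-y)\le e^{-y}$ for all $y>0$. For the upper tail, let $\mathcal G=\{Y_n(1)\ge\psi(1)/2\}$, so that $\mathbb P(\mathcal G^c)=o(1/L)$ by (23). On $\mathcal G$, the clock runs at rate at least $\psi(1)/(2b)$ after time $t_*+b$. On $\mathcal G^c$, its remaining mean time is at most $a$. Thus, for $y\ge0$,
$$
\mathbb P(Z_n>1+y,\ \mathcal G)\le e^{-\psi(1)y/2},\qquad \mathbb E[(Z_n-1)_+;\,\mathcal G^c]=o\Big(\frac a{bL}\Big). \tag{28}
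$$

In particular, $a(U)\le O(L)+o(a)$ uniformly over seeds. Inserting this in (22) gives $a=O(L)$. The second quantity in (28) is therefore $o(1)$, and the tail bounds give $\mathbb EZ_n\to\mathbb EZ$. So $a(U)=L-w+b(\mathbb EZ+o(1))$, and (22) becomes
$$
a=L+\gamma+b\big(\mathbb EZ+o(1)\big).
$$

If $\beta=0$, then (27) equals $\exp(-\sqrt{32/27}\,y_+^{3/2})$, and $\mathbb EZ=C_*$. Since $b\to\infty$, this proves (18).

If $\beta>0$, then (27) equals $\exp(-\int_0^1\log(1+e^yg_\beta(z))\,dz)$. The logistic law, with tail $1/(1+e^y)$, has mean zero. Hence $\mathbb EZ=\Psi(\beta)$, which proves (19). ∎

## IV. Special Cases

### A. Fully-Connected Network

For odd $n$ and $f=(n-1)/2$, we have $\beta=\infty$. Then (19) gives $v_1=\frac{\lambda_e}{\lambda}(\log n+\gamma+o(1))$, which agrees with [3].

### B. Ring With a Constant Number of Neighbors

For constant $f$, (16) shows that $v_1/\sqrt n$ converges. For $f=1$, we recover the known asymptotics $v_1\sim\frac{\lambda_e}{\lambda}\sqrt{\pi n/2}$ of the ordinary ring [4]. For fixed $f\ge2$, the constant $c_f$ is defined by the limit in Lemma 5, and we do not evaluate it in closed form.

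### C. Ring With $f=\lfloor n^\alpha\rfloor$

For fixed $0<\alpha<1$, (16) gives
$$
v_1\sim\frac{\lambda_e}{\lambda}\sqrt{\frac\pi{4c_*}}\;n^{(1-\alpha)/2}.
$$
The exponent in [5] is therefore exact, and the leading constant does not depend on $\alpha$.

### D. Ring With $f=\lfloor n/\log^pn\rfloor$

This family passes through both transitions. For all $0<p\le2$, the result of [5] is $\Theta(\log n)$. Theorem 1 gives the following.

| Exponent | Normalized age $(\lambda/\lambda_e)v_1$ |
|---|---|
| $p>2$ | $(\sqrt{\pi/(4c_*)}+o(1))\log^{p/2}n$ |
| $p=2$ | $(\Phi(1)+o(1))\log n$ |
| $1/2<p<2$ | $\log n+(C_*+o(1))\log^{(2p-1)/3}n$ |
| $p=1/2$ | $\log n+\gamma+\Psi(1)+o(1)$ |
| $0<p<1/2$ | $\log n+\gamma+o(1)$ |

## V. Observations and Remarks

**Remark 1.** Every sequence of generalized rings with $n\to\infty$ has a subsequence covered by Theorem 1. Since $\Phi>1$, and $\Psi(\beta)>0$ for finite $\beta$, we obtain four equivalences:

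- $a=O(\log n)$ if and only if $f=\Omega(n/\log^2n)$.
- $a\sim\log n$ if and only if $f\log^2n/n\to\infty$.
- $a=\log n+O(1)$ if and only if $f=\Omega(n/\sqrt{\log n})$.
- $a=\log n+\gamma+o(1)$ if and only if $f\sqrt{\log n}/n\to\infty$.

In particular, a ring with a vanishing fraction of all possible links can match the fully-connected network up to a vanishing additive error.

**Remark 2.** Inserting (4) in the definition of $\Phi$ gives
$$
\max\Big(1,\sqrt{\frac\pi{4c_*\kappa}}\Big)\le\Phi(\kappa)\le1+\sqrt{\frac\pi{4c_*\kappa}} .
$$
Since $\Phi$ is continuous, the three ranges combine into one first-order formula. Whenever $f\to\infty$,
$$
a=(1+o(1))\,\Phi\Big(\frac{f\log^2f}n\Big)\log f\le(1+o(1))\Big(\log f+\sqrt{\frac\pi{4c_*}}\sqrt{\frac nf}\Big).
$$
Neither coefficient on the right can be lowered, by Ranges 3 and 1, respectively.

**Remark 3.** The argument of [5] compares every set with a contiguous set, which has the fewest incoming edges. A long contiguous set gains nodes at rate $(f+1)/2$. The random set has scattered nodes at its two ends, and for large $f$ it grows at long-run rate about $2c_*f$. The square root of the ratio of these rates tends to $2\sqrt{c_*}$. This is exactly the ratio between the coefficient $\sqrt\pi$ of [5] and the true coefficient.

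## VI. Numerical Results

We evaluate the constants from their defining formulas. The minimizer in the definition of $c_*$ solves $\tanh\theta=\theta/2$, so $\theta\approx1.9150$. This gives
$$
c_*\approx0.9053,\qquad \sqrt{\pi/(4c_*)}\approx0.9314,\qquad C_*\approx0.8530 .
$$
For $1\ll f\ll n/\log^2n$, the explicit bound of [5] thus exceeds the true age by a factor that tends to $2\sqrt{c_*}\approx1.903$. These are limiting values. Theorem 1 gives no rate of convergence, and we report no finite-size simulations.

## VII. Conclusion

We determined the large-$n$ asymptotics of the average version age of Poisson push gossip on generalized rings. Below $f\asymp n/\log^2n$, the age is set by the speed at which an update travels along the ring. Above this scale, its leading term equals that of the fully-connected network. The remaining excess follows a $2/3$-power law up to $f\asymp n/\sqrt{\log n}$, where it becomes bounded, and it vanishes beyond that scale.
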